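\documentclass[11pt]{amsart}

\usepackage{times}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\def\alg{\mathfrak{A}}
\def\B{\mathcal{B}}
\def\euler{\mathcal{E}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fk{\mathfrak{k}}
\def\fm{\mathfrak{m}}
\def\fn{\mathfrak{n}}
\def\fu{\mathfrak{u}}
\def\ending{\hfill$\square$}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title[Coadjoint cyclic subspaces and the least number of controls]{Coadjoint Cyclic Subspaces and the Least Number of Controls for Mechanical Systems on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many body-fixed forces, with unbounded amplitudes, are needed to control the undamped Euler--Arnold equation on a finite-dimensional real Lie algebra. For every metric one needs at least $c$ forces, where $c$ is the least dimension of a cyclic subspace of the coadjoint representation. For a generic metric $c+1$ forces suffice, and $c$ suffice if the algebra is unimodular. The bound $c$ is attained on a nonempty open set of metrics for every Lie algebra, with exactly two families of exceptions: the solvable algebras of the real and of the complex hyperbolic spaces, where every metric needs at least $c+1$. The forces obtained control position and momentum together, in any time and under any linear damping.
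\end{abstract}

\maketitle

\section{Introduction}

The least number of inputs with which a linear system $\dot x=Ax+Bu$ can be made controllable is the least dimension of a cyclic subspace of $A$. Baryshnikov and Sarychev \cite{BS} posed this {\em design problem} for switched linear systems and for invariant mechanical systems on Lie groups. For switched systems the answer has the same form, with $A$ replaced by the associative algebra generated by the modes \cite{SGL,BS}. For mechanical systems \cite{BS} gives only a sufficient condition.

Here we find how far the number of controls of a mechanical system can be lowered. An associative algebra that does not depend on the metric gives a lower bound, and we determine all Lie algebras on which some metric attains it.

\subsection{Motivation: the design problem for mechanical systems}

Let $G$ be a connected Lie group with real Lie algebra $\fg$ of dimension $n\geq1$, and let $V=\fg^*$. We write the pairing as $\langle x,\xi\rangle$ or $x(\xi)$, and $\perp$ denotes annihilators. A left-invariant {\em metric} is given by its inverse inertia operator, a symmetric positive definite map $J:V\to\fg$. For $\xi\in\fg$ define the coadjoint operator $A_\xi$ on $V$ by
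\[
\langle A_\xi x,\eta\rangle=\langle x,[\xi,\eta]\rangle .
\]
The position $q\in G$ and the momentum $x\in V$ obey
\begin{equation}\label{full}
\dot q=q\circ Jx,\qquad \dot x=A_{Jx}x+Dx+u(t),\qquad u(t)\in\B .
\end{equation}
Here $q\circ Jx$ is the left translate of $Jx$, the linear operator $D$ is the damping, and the subspace $\B\subset V$ is spanned by the forces. Controls are piecewise continuous, with no bound on their size. This is the system of \cite{BS}, written for the momentum instead of the velocity $Jx$.

A system is {\em globally reachable} if any state can be steered to any other. Our main object is the undamped dynamic equation
\begin{equation}\label{dyn}
\dot x=Q(x)+u(t),\qquad Q(x)=A_{Jx}x,\qquad u(t)\in\B .
\end{equation}
Let $r(J)$ be the least $\dim\B$ for which \eqref{dyn} is globally reachable. By Proposition~\ref{damp} below, it is also the least number of forces that control \eqref{full} for all $D$ at once.

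The criterion of \cite{BS} starts from forces $\hat b\in\B$ with $Q(\hat b)\in\B$. It requires $\B$ to be cyclic for the algebra generated by the linearizations of $Q$ at these $\hat b$. For $n>1$ a single force never satisfies it, since the line $\Real\hat b$ is then invariant.

\subsection{Algebraic reformulation}

Let $\alg$ be the unital associative algebra generated by all $A_\xi$. We call $\B$ {\em cyclic} if $\alg\B$, the smallest $\alg$-invariant subspace containing $\B$, equals $V$. The $\alg$-invariant subspaces are the annihilators of ideals. Hence
\[
\B\ \mbox{is cyclic}\iff \B^\perp\ \mbox{contains no nonzero ideal of}\ \fg .
\]
Let $c(\fg)$ be the least dimension of a cyclic subspace. Proposition~\ref{formula} computes it.

\begin{prop}\label{lower}
If \eqref{dyn} is globally reachable, then $\B$ is cyclic. Thus $r(J)\geq c(\fg)$ for every metric.
\end{prop}

\begin{proof}
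The field $Q$ is tangent to $\alg\B$, so the trajectories issued from $0$ stay in this subspace.
\end{proof}

The argument also covers scalar damping. It treats the velocity $Jx$ as a free switching signal. In fact the velocity is tied to the state, and the energy $\langle x,Jx\rangle$ is conserved when $u=0$. It is therefore not clear that the bound is close to the truth.

{\bf Question.} {\it For which Lie algebras is there a metric with $r(J)=c(\fg)$, and how large is $r(J)$ for a generic metric?}

\subsection{Prior work}

For a given metric and given forces, controllability tests based on Lie brackets and recurrence are classical; see Bonnard \cite{Bo81,Bo84} and Manikonda and Krishnaprasad \cite{MK}. They leave a rank condition to be checked. Recurrence is available on unimodular algebras, where $Q$ preserves volume \cite{Ko}, and can fail on the others.

The closest results on the number of forces concern particular groups. For the asymmetric multidimensional rigid body with scalar damping, Sarychev \cite{Sa} constructs two controlling torques. He also announces that one generic torque suffices without damping. Agrachev, Baryshnikov and Sarychev \cite[Theorem B]{ABS} prove that one torque controls a generic finite ensemble of undamped three-dimensional bodies. Beyond $so(3)$, the metrics in these two papers form thin subsets of the space of all metrics, so those results and ours do not imply each other. Deryabin \cite{De} counts the controls in a different model, with internal forces. We know of no earlier solution of the design problem that covers all Lie algebras.

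Several of our tools are borrowed. Stability of controllability under perturbation is due to Sussmann \cite{Su}. Time reversal and the removal of damping by rescaling are familiar from Coron's work on fluids \cite{Co}. The description of deformations of subalgebras by cocycles is that of \cite{Ri}. Degenerations of Lie algebras were used to produce metrics with prescribed properties by Milnor \cite{Mi} and Lauret \cite{La}; the real hyperbolic algebra is exceptional there too. The negative part of the filtration in Lemma~\ref{filt} is modelled on Weisfeiler's \cite{We}.

\subsection{Plan of the paper}

Section~\ref{main} states the main theorems and proves the improved lower bound for the two exceptional families. Section~\ref{impl} treats damping and position and computes $c(\fg)$. Section~\ref{ex} contains examples. The upper bounds are proved in the Appendix.

\section{The least number of controls}\label{main}

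A property holds for {\em generic} $J$ if it holds for all metrics outside the zero set of a nonzero polynomial.

\subsection{The modular character and the hyperbolic algebras}

The modular character $\tau\in V$ is defined by $\tau(\xi)=\tr\ad\xi$, and $\fg$ is {\em unimodular} if $\tau=0$. The kernel $\fu=\ker\tau$ is a unimodular ideal containing $[\fg,\fg]$.

The following non-unimodular algebras will be called {\em hyperbolic}. Their simply connected groups act simply transitively on the real and on the complex hyperbolic spaces.
\begin{enumerate}
\item[(R)] $\fg=\Real e\oplus\fu$, where $\fu\neq0$ is abelian and $[e,X]=X$ for $X\in\fu$.
\item[(C)] $\fg=\Real e\oplus P\oplus\Real z$, where $P\neq0$ carries a symplectic form $\omega$, and for $p,p'\in P$
\[
[e,p]=\tfrac12p,\qquad [e,z]=z,\qquad [p,p']=\omega(p,p')z,\qquad [p,z]=0 .
\]
\end{enumerate}

\subsection{Main results}

The first theorem is a converse to Proposition~\ref{lower} for prescribed forces. Its assumption $\tau\in\B$ is vacuous for unimodular algebras.

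\begin{thm}\label{generic}
Fix a cyclic subspace $\B$ containing $\tau$. Then \eqref{dyn} is globally reachable for generic $J$.
\end{thm}

The second answers the Question.

\begin{thm}\label{design}
Let $\fg\neq0$ be a finite-dimensional real Lie algebra.
\begin{enumerate}
\item[i)] For generic $J$ one has $c(\fg)\leq r(J)\leq c(\fg)+1$. If $\fg$ is unimodular, then $r(J)=c(\fg)$ for generic $J$.
\item[ii)] If $\fg$ is hyperbolic, then $r(J)\geq c(\fg)+1$ for every $J$.
\item[iii)] If $\fg$ is not hyperbolic, then $r(J)=c(\fg)$ on a nonempty open set of metrics.
\end{enumerate}
\end{thm}

Thus $\min_Jr(J)$ equals $c(\fg)+1$ for the algebras (R) and (C), and $c(\fg)$ for all others. In iii) the open set need not be dense; see Section~\ref{ex}.

Theorem~\ref{generic} and part iii) are proved in the Appendix. Part i) follows from Proposition~\ref{lower} and Theorem~\ref{generic}, applied to $\B+\Real\tau$ with $\B$ cyclic of dimension $c(\fg)$. We now prove ii), using the following obstruction.

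\begin{lem}\label{half}
Let $0\neq\eta\in\B^\perp$, and assume that $\langle x,[\eta,Jx]\rangle\geq0$ whenever $x(\eta)=0$. Then \eqref{dyn} is not globally reachable.
\end{lem}

\begin{proof}
Put $\ell=x(\eta)$ and write $x=x_0+\ell v$, with a fixed $v$ such that $v(\eta)=1$. Along a trajectory,
\[
\dot\ell=-\langle x,[\eta,Jx]\rangle=-\langle x_0,[\eta,Jx_0]\rangle+a(t)\ell\leq a(t)\ell
\]
with $a$ continuous. So the half-space $\ell\leq0$ cannot be left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{design} ii)]
In case (R), every line of $\fu$ is an ideal and $\Real e$ is not. Hence $c(\fg)=n-1$. The bracket is $[X,Y]=l(X)Y-l(Y)X$, where $l(e)=1$ and $l(\fu)=0$. If $\B\neq V$, take $0\neq\eta\in\B^\perp$ with $l(\eta)\geq0$. For $x(\eta)=0$ we get $\langle x,[\eta,Jx]\rangle=l(\eta)\langle x,Jx\rangle\geq0$. By Lemma~\ref{half}, $r(J)=n$.

In case (C), every nonzero ideal contains an eigenvector of $\ad e$, and hence contains the ideal $\Real z$. So $c(\fg)=1$, and $\Real b$ is cyclic exactly when $b(z)\neq0$. Fix such a $b$ and any metric. We construct a curve of vectors $\eta$ satisfying the inequality of Lemma~\ref{half}, and show that it meets $\ker b$.

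Here $\fu=P\oplus\Real z$. Since $\exp(\ad(p+sz))e=e-\frac12p-sz$, after an automorphism we may assume that $e$ is orthogonal to $\fu$. Then
\[
J\beta\equiv a\beta(e)\,e+M(\beta|_P)+\beta(z)\,k \pmod{\Real z},\qquad\beta\in V,
\]
where $a>0$, $k\in P$, and $M:P^*\to P$ is positive definite. Define $N:P^*\to P$ by $2\omega(N\pi,\cdot)=\pi$, so that $\pi(N\pi)=0$. For every $m\in\Real$ the operator $M-mN$ is invertible. The solution $\pi=\pi(m)$ of
\[
(M-mN)\pi=-k
\]
is continuous in $m$. It is bounded, because $\pi(M\pi)=-\pi(k)$. Define $\eta\in\fg$ and $\beta\in V$ by
\[
\eta=e+N\pi-\frac ma\,z,\qquad \beta(e)=\frac ma,\quad\beta|_P=\pi,\quad\beta(z)=1 .
\]
Then $\beta(\eta)=0$ and $J\beta=m\eta+\kappa z$ for some $\kappa$. Pairing with $\beta$ gives $\kappa=\langle\beta,J\beta\rangle>0$. Checking on $P$, $z$ and $\eta$, one finds
\[
2[\eta,X]\equiv X+\beta(X)z\pmod{\Real\eta},\qquad X\in\fg .
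\]
Therefore $x(\eta)=0$ implies
\[
2\langle x,[\eta,Jx]\rangle=\langle x,Jx\rangle+\langle x,J\beta\rangle\,x(z)=\langle x,Jx\rangle+\kappa\,x(z)^2\geq0 .
\]
Finally, $b(\eta)=-mb(z)/a+O(1)$ is continuous in $m$, so it vanishes for some $m$. By Lemma~\ref{half}, $r(J)\geq2$.
\end{proof}

\section{Implications}\label{impl}

The upper bounds pass to the complete damped system. The proof is in the Appendix.

\begin{prop}\label{damp}
If \eqref{dyn} is globally reachable, then for every linear $D$ and every $T>0$ the system \eqref{full} can be steered between any two points of $G\times V$ in time $T$.
\end{prop}

Recall that a switched linear system with common input space $\B$ is globally reachable exactly when $\B$ is cyclic for the algebra generated by its modes \cite{SGL,BS}. So, for unimodular groups, the two reachability problems of \cite{BS} are linked by an equivalence.

\begin{cor}\label{equiv}
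Let $\fg$ be unimodular, with basis $\xi_1,\ldots,\xi_n$, and fix $\B\subset V$. The following are equivalent:
\begin{enumerate}
\item[i)] the switched system $\dot x=A_{\xi_{s(t)}}x+u(t)$, $u(t)\in\B$, is globally reachable;
\item[ii)] \eqref{dyn} is globally reachable for some metric;
\item[iii)] for generic $J$, the system \eqref{full} is globally reachable in any time $T>0$ and for every $D$. \ending
\end{enumerate}
\end{cor}

The number $c(\fg)$ is given by the standard count of generators of a module. It compares multiplicities with dimensions, as does the cyclicity criterion of \cite{BS}. We include the short proof.

\begin{prop}\label{formula}
Let $L$ run over the minimal ideals of $\fg$, regarded as $\fg$-modules. Then
\[
c(\fg)=\max_L\left\lceil\frac{\dim_\Real\mathrm{Hom}_\fg(L,\fg)}{\dim_\Real L}\right\rceil .
\]
\end{prop}

\begin{proof}
Let $\mathbb K=\mathrm{End}_\fg(L)$, a division algebra. The ideals isomorphic to $L$ span a module $L^k$, and $\mathrm{Hom}_\fg(L,\fg)\cong\mathbb K^k$. The restrictions of $b_1,\ldots,b_r\in V$ to $L^k$ form an arbitrary $r\times k$ array of elements of $L^*$. No ideal isomorphic to $L$ is annihilated by all $b_j$ exactly when the $k$ columns are independent over $\mathbb K$. This can be arranged if and only if $k\leq r\dim_{\mathbb K}L$. The condition is Zariski open, and there are finitely many isomorphism classes of $L$.
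\end{proof}

We do not compute $r(J)$ for each individual metric. It can be as large as $n$, as it is for bi-invariant metrics. Nor do we treat the possible gain from a specially chosen damping.

\section{Examples}\label{ex}

\underline{Case 1.} {\em Unimodular algebras.} Corollary~\ref{equiv} and Proposition~\ref{formula} give the following for generic metrics.

On a semisimple group, a single force $b$ controls \eqref{full} as soon as it vanishes on no simple ideal. On a nilpotent group, $r(J)$ is the dimension of the center. For $so(d)\ltimes(\Real^d)^k$ with $d\geq3$ and $k\geq1$ one has $r(J)=\lceil k/d\rceil$. The values $d=3$, $k=1$ correspond to Kirchhoff's equations for a body in an ideal fluid. Any one prescribed thruster with nonzero net force controls the position and velocity of such a body, if its total inertia is generic.

\smallskip
\underline{Case 2.} {\em The gap in the criterion of \cite{BS}.} Let $\fg=sl(d,\Real)$, $d\geq2$. Let $\B$ consist of the forms $Y\mapsto\tr(XY)$, where $X$ is strictly upper block-triangular with two diagonal blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. There is a diagonal $\eta\in\B^\perp$ with $[X,\eta]=X$ for all these $X$. For $0\neq x\in\B$ we get
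\[
\langle Q(x),\eta\rangle=-\langle x,Jx\rangle\neq0,
\]
so $Q(x)\notin\B$. Thus the criterion of \cite{BS} fails for these $\lfloor d^2/4\rfloor$ forces, whatever the metric. Yet any one of them alone controls the system for generic $J$.

\smallskip
\underline{Case 3.} {\em Both values on open sets.} Let $\fg=\Real e\ltimes\Real^2$, where $\ad e$ acts by $\Lambda=\mathrm{diag}(1,2)$ in a basis $z_1,z_2$. Then $c(\fg)=1$ and $\fg$ is not hyperbolic. So $r(J)=1$ on a nonempty open set of metrics.

Now take any scalar product $(\cdot,\cdot)$ on $\fg$ for which $(X,\Lambda X)$ is positive definite on $\Real^2$. This is another nonempty open set. Adding a vector of $\Real^2$ to $e$, assume that $e$ is orthogonal to $\Real^2$. If $\Real b$ is cyclic, then $b(z_1)\neq0$, so some $\eta=e+tz_1$ lies in $\ker b$. Write $Jx=se+X$ with $X\in\Real^2$. The equation $x(\eta)=0$ reads $s(e,e)+t(X,z_1)=0$, and it gives
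\[
\langle x,[\eta,Jx]\rangle=(X,\Lambda X)-st(X,z_1)=(X,\Lambda X)+s^2(e,e)\geq0 .
\]
By Lemma~\ref{half}, $r(J)\geq2$ on this set. So neither bound in Theorem~\ref{design} i) can be improved for this algebra.

\section{APPENDIX}

We use two standard facts; see \cite[Ch.~8]{AS} and \cite{Bo81}.

{\em Krener's theorem.} Let a family of smooth vector fields on a $d$-dimensional manifold be bracket generating. Then for each point $p$ it has members $f_1,\ldots,f_d$ such that $s\mapsto e^{s_df_d}\circ\cdots\circ e^{s_1f_1}(p)$ has invertible differential at some $s$ with positive entries. In particular, the set reachable from $p$ has interior points, and so does the set from which $p$ is reachable.

{\em The recurrence criterion.} A bracket generating control-affine system with unconstrained controls on a connected manifold is globally reachable if its drift has a dense set of Poisson stable points.

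Let $Q$ be a homogeneous quadratic vector field on $V$, and let $\euler$ be the symmetric bilinear map with $\euler(x,x)=Q(x)$. Let $W$ be the smallest subspace with $\B\subset W$ and $Q(W)\subset W$. We say that $\B$ {\em generates} if $W=V$. Global reachability of $\dot x=Q(x)+u$ forces $\B$ to generate. For constant fields $v,w$ one has $[v,[w,Q]]=2\euler(v,w)$. So if $\B$ generates, the system is bracket generating.

\subsection*{Proof of Proposition~\ref{damp}}

\mbox{}

{\bf 1.} Call a motion {\em regular} if its control begins with constant pieces, and the endpoint, as a function of their durations, has invertible differential. In a bracket generating, globally reachable system any two points $p,p'$ are joined by a regular motion: follow the one from Krener's theorem by a fixed control leading to $p'$. By the implicit function theorem, there are then neighborhoods of $p$ and $p'$ whose points remain joined, in bounded time, after any small change of the coefficients of the system.

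Take $p=p'=0$ and use the symmetry $x(t)\mapsto\lambda x(\lambda t)$, $\lambda>0$. This gives the following.

\begin{lem}\label{open}
For fixed $\B$, the homogeneous quadratic fields $Q$ for which $\dot x=Q(x)+u$, $u\in\B$, is globally reachable form an open set. \ending
\end{lem}

{\bf 2.} Let \eqref{dyn} be globally reachable, and consider \eqref{full} with $D=0$. Its drift $f$ satisfies
\[
[v,f]=(q\circ Jv,\,2\euler(v,x)),\qquad [w,[v,f]]=(0,\,2\euler(v,w))
\]
for constant fields $v,w$ along $V$. As $\B$ generates, the system is bracket generating on $G\times V$.

Let $\Gamma$ be the set of $g\in G$ such that $(1,0)$ can be steered to $(g,0)$. By left invariance it is a semigroup. It is a group, because $(q(T-t),-x(T-t))$ is a trajectory whenever $(q(t),x(t))$ is. By Krener's theorem some set $O\times\{x\}$, with $O$ open and nonempty, is reachable from $(1,0)$. A fixed control steering $x$ to $0$ shows that $\Gamma$ contains a right translate of $O$. Hence $\Gamma=G$. Together with the reachability of \eqref{dyn}, this shows that the undamped system is globally reachable on $G\times V$.

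Given $(q_0,x_0)$ and $(q_1,x_1)$, join $(q_0,0)$ to $(q_1,0)$ by a regular motion. For small $\varepsilon>0$, the system with damping $\varepsilon D$ has a trajectory $(q(t),y(t))$ of bounded duration from $(q_0,\varepsilon x_0)$ to $(q_1,\varepsilon x_1)$. Then $(q(t/\varepsilon),\varepsilon^{-1}y(t/\varepsilon))$ is a trajectory of \eqref{full} that joins the given points in time $O(\varepsilon)$. To spend exactly the time $T$, pass through a point $(q,0)$ and wait there. \ending

\subsection*{Proof of Theorem~\ref{generic}}

Steps 1--4 show that any cyclic $\B$ generates for generic $J$. The assumption $\tau\in\B$ is used only in Step 5.

{\bf 1.} Write $W(J)$ and $\euler_J$ to show the dependence on the metric. Choose a metric $J_0$ for which $d=\dim W(J_0)$ is maximal. The space $W(J_0)$ has a basis $w_1,\ldots,w_d$ that starts with a basis of $\B$, each further vector being of the form $w_k=\euler_{J_0}(w_i,w_j)$ with $i,j<k$. The same formulas define polynomial maps $w_k(J)\in W(J)$.

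If $d=n$, their determinant is a nonzero polynomial and we are done. Assume that $d<n$. For $J$ near $J_0$, the $w_k(J)$ form a basis of $W(J)$ by maximality. So $\fh(J)=W(J)^\perp\neq0$ depends smoothly on $J$.

{\bf 2.} {\em For $J$ near $J_0$, the space $\fh=\fh(J)$ is a subalgebra, and it annihilates a nonzero vector of the $\fh$-module $\fm=\fg/\fh$.}

Put $W=W(J)$ and $W'=\mathrm{span}\{w_k(J):k<d\}$. Take $\xi\in (W')^\perp\setminus\fh$. Replacing $J$ by the metric $J+\xi\otimes\xi$ does not change it on $W'$, and so changes none of the $w_k$. By maximality it does not change $W$. It adds the term $x(\xi)A_\xi x$ to $Q(x)$. Hence $A_\xi x\in W$ for $x\in W\setminus W'$, and by linearity for all $x\in W$. This means $[\xi,\fh]\subset\fh$. Such $\xi$ span $(W')^\perp$, which strictly contains $\fh$. Both claims follow.

{\bf 3.} {\em The action of $\fh$ on $\fm$ is orthogonal and faithful.}

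For $\eta\in\fh$ and $x\in W$ we have
\begin{equation}\label{skew}
\langle A_\eta x,Jx\rangle=-\langle Q(x),\eta\rangle=0 .
\end{equation}
So $\fh$ acts by skew-symmetric operators on $W$ and on its dual $\fm$. Let $(\cdot,\cdot)$ be the scalar product of $\fm$, pulled back to $\fg$. Let $\fk=\{\eta\in\fh:[\eta,\fg]\subset\fh\}$ be the kernel of the action.

For $\eta\in\fk$, the trilinear form $([[\eta,X],Y],Z)$ on $\fg$ is symmetric in $X,Y$ by the Jacobi identity. It is skew-symmetric in $Y,Z$, since $[\eta,X]\in\fh$. A form with both properties vanishes, so $[\eta,X]\in\fk$. Thus $\fk$ is an ideal contained in $\B^\perp$, and $\fk=0$ by cyclicity.

Write $\fm=\fm_0\oplus\fm_1$, where $\fm_0$ is the subspace annihilated by $\fh$ and $\fm_1$ is its orthogonal complement. We have shown that their dimensions $m_0$ and $m_1$ are both positive.

{\bf 4.} We estimate the rank $\rho$ of the map $J\mapsto\fh(J)$ at $J_0$ in two ways. From now on $W$, $\fh$ and $\fm$ refer to $J_0$. The derivative along a symmetric map $S:V\to\fg$ is a linear map $\psi_S:\fh\to\fm$.

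Since all $\fh(J)$ are subalgebras, $\psi=\psi_S$ is a cocycle:
\[
\psi([\eta,\eta'])=\eta\psi(\eta')-\eta'\psi(\eta).
\]
A cocycle with values in $\fm_0$ vanishes on $[\fh,\fh]$. As $\fh$ embeds in $so(\fm_1)$, it is the sum of $[\fh,\fh]$ and of its center, and the center has dimension at most $m_1/2$. So these cocycles form a space of dimension at most $m_0m_1/2$.

For a cocycle with values in $\fm_1$ we use the usual Casimir argument. Let $\eta_i$ be an orthonormal basis of $\fh$ for an invariant scalar product. The operator $C=\sum\eta_i^2$ is invertible on $\fm_1$ and commutes with $\fh$. The cocycle identity and the skew symmetry of $\ad\eta$ on $\fh$ give $\eta\sum\eta_i\psi(\eta_i)=C\psi(\eta)$. Hence $\psi(\eta)=\eta X$ with $X=C^{-1}\sum\eta_i\psi(\eta_i)\in\fm_1$. Altogether,
\begin{equation}\label{up}
\rho\leq\tfrac12m_0m_1+m_1 .
\end{equation}

Suppose next that $\psi_S=0$. Then any $x\in W$ and $\eta\in\fh$ extend to curves in $W(J_0+tS)$ and $\fh(J_0+tS)$ with zero derivative at $t=0$. Differentiating \eqref{skew} gives $\langle A_\eta x,Sx\rangle=0$. That is, the restriction of the form $S$ to $W$, an element of $\mathrm{Sym}^2\fm$, is $\fh$-invariant. Every element of $\mathrm{Sym}^2\fm$ is the restriction of some $S$. So $\rho$ is at least the codimension of the invariants in $\mathrm{Sym}^2\fm$.

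Split $\fm_1$ into irreducible summands, of dimensions $d_i\geq2$. Consider the submodule $\fm_0\otimes\fm_1$ of $\mathrm{Sym}^2\fm$, and the traceless parts of the symmetric squares of these summands. Their sum is direct and contains no nonzero invariant. Since $d_i(d_i+1)/2-1\geq d_i$, we obtain
\[
\rho\geq m_0m_1+m_1 .
\]
This contradicts \eqref{up}, because $m_0m_1>0$. Hence $d=n$.

{\bf 5.} Let $\B$ generate and contain $\tau$. The field $Q$ is tangent to the spheres $\langle x,Jx\rangle=\mathrm{const}$. Its derivative at $x$ is $v\mapsto A_{Jx}v+A_{Jv}x$. The second term is a product of a skew-symmetric and a symmetric map, so it is traceless, and $\mathrm{div}\,Q(x)=\tau(Jx)$. If $\tau=0$, Poincar\'e's recurrence theorem and the recurrence criterion finish the proof.

If $\tau\neq0$, write $x=y+h\tau$ with $y\in Y=\{y:\tau(Jy)=0\}$, and let $\Pi$ be the orthogonal projection onto $Y$. Since $A_\xi\tau=0$ for all $\xi$, we have $Q(x)=Q(y)+hA_{J\tau}y$. Moreover $A_{J\tau}y\in Y$. Consider the system
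\begin{equation}\label{red}
\dot y=\Pi Q(y)+hA_{J\tau}y+v
\end{equation}
on $Y$, with controls $h\in\Real$ and $v\in\Pi\B$.

Its drift is tangent to spheres. It is divergence free, because $\mathrm{div}\,Q=0$ on $Y$ and the $\tau$-component of $Q$ does not depend on $h$. Let $Y_0$ be the space of constant fields in the Lie algebra of \eqref{red}. It contains $\Pi\B$ and is stable under $\Pi Q$ and $A_{J\tau}$. So $Y_0+\Real\tau$ contains $\B$ and is stable under $Q$, which gives $Y_0=Y$. By the recurrence criterion, \eqref{red} is globally reachable.

Approximate the control $h$ of a motion of \eqref{red}, boundedly and in $L^1$, by smooth functions with prescribed end values. Since $\tau\in\B$, the resulting curves $y+h\tau$ are trajectories of \eqref{dyn}. Hence the set reachable by \eqref{dyn} from any point is dense. By Krener's theorem it meets the set from which a given target is reachable. \ending

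\subsection*{Proof of Theorem~\ref{design} iii)}

Call $\B$ {\em admissible} if \eqref{dyn} is globally reachable for some metric. By Proposition~\ref{lower} and Lemma~\ref{open}, it is enough to find an admissible subspace of dimension $c(\fg)$. By part i) we may assume $\tau\neq0$.

We degenerate $\fg$ to a graded algebra without losing cyclicity. If the limit is unimodular, Theorem~\ref{generic} applies to it. If it is not, we show that either the next lemma applies or $\fg$ is hyperbolic.

{\bf 1.} The first lemma gives admissibility when the direction $\tau$ is not controlled.

\begin{lem}\label{wait}
Let $\B$ be cyclic. Let $e\in\B^\perp$ satisfy $\tau(e)\neq0$ and $[e,\B^\perp]\subset\B^\perp$. If $\ad e$ is not scalar on $\fu/[\fu,\fu]$, then $\B$ is admissible.
\end{lem}

\begin{proof}
The largest ideal of $\fu$ contained in $\B^\perp$ is preserved by the automorphisms $\exp(t\ad e)$. So it is an ideal of $\fg$, and it vanishes. Thus the space $\B|_\fu$ of restrictions is cyclic for the unimodular algebra $\fu$.

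Take a metric $J$ of $\fu$ and regard it as a semidefinite map $V\to\fg$. In the coordinates $y=x|_\fu$ and $h=x(e)$, equation \eqref{dyn} becomes
\[
\dot y=Q_\fu(y)+v,\quad v\in\B|_\fu,\qquad \dot h=\sigma(y)=-\langle\delta y,Jy\rangle .
\]
Here $Q_\fu$ is the field $Q$ of $\fu$, and $\delta$ is the transpose of $\ad e|_\fu$. The subspace $Z=[\fu,\fu]^\perp\subset\fu^*$ consists of zeros of $Q_\fu$. It is preserved by $\delta$, and $\delta|_Z$ is not scalar.

In some basis $\delta|_Z$ has a nonzero off-diagonal entry. Rescaling one basis vector makes this entry so large that the symmetrized matrix has a negative principal $2\times2$ minor. Declare this basis orthonormal; then $\sigma$ takes both signs on $Z$. This is an open condition on $J$. By Theorem~\ref{generic} we can keep it and make the $y$-equation globally reachable.

Steer $y$ to its target through two points of $Z$ at which $\sigma$ has opposite signs. A pause of suitable length at one of them gives $h$ any desired final value. So the system is globally reachable. By Lemma~\ref{open}, it remains so for the metric $J+\varepsilon\,e\otimes e$ with small $\varepsilon>0$.
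\end{proof}

{\bf 2.} A {\em filtration} of $\fg$ is given by a basis $e_i$ and real weights $\nu_i$ such that the structure constants satisfy
\begin{equation}\label{wt}
c_{ij}^k\neq0\ \Longrightarrow\ \nu_k\leq\nu_i+\nu_j .
\end{equation}
Equivalently, the subspaces $F_t=\mathrm{span}\{e_i:\nu_i\leq t\}$ satisfy $[F_s,F_t]\subset F_{s+t}$. The graded algebra $\gr\fg=\bigoplus_tF_t/F_{<t}$ keeps only the constants with $\nu_k=\nu_i+\nu_j$.

\begin{lem}\label{filt}
Let $b_1,\ldots,b_r$ be a basis of a cyclic subspace $\B$, and let $K_j=\ker b_1\cap\cdots\cap\ker b_j$. There is a filtration such that:
\begin{enumerate}
\item[a)] $F_1=\fg$, $F_{<1}=K_1$, $F_{1/2}=K_r=\B^\perp$, and each $K_j$ is one of the $F_t$;
\item[b)] the annihilator $\B_0\subset(\gr\fg)^*$ of the elements of degree $\leq1/2$ is cyclic for $\gr\fg$.
\end{enumerate}
If $\B_0$ is admissible for $\gr\fg$, then $\B$ is admissible for $\fg$.
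\end{lem}

\begin{proof}
{\em Positive degrees.} Fix $1=\nu_1>\cdots>\nu_r>1/2$. Consider all bases with $b_j(e_i)=\delta_{ij}$ and all weights $\nu_{r+1},\ldots,\nu_n\in[0,1/2]$ that satisfy \eqref{wt}. Taking these weights equal to $1/2$ is always allowed. There are finitely many patterns of nonzero structure constants, and each gives a compact polytope of weights. So we can choose a basis and weights that minimize $\sum\nu_i$. Property a) holds.

For $0<t\leq1/2$, let $Z_t$ be the space of elements of degree $t$ in $\gr\fg$ that commute with all elements of positive degree. By the Jacobi identity it is preserved by the elements of degree $0$. We claim that $Z_t=0$.

Otherwise, change the basis within weight $t$ so that $Z_t$ is spanned by the classes of $e_i$, $i\in I$. Lower these $\nu_i$ by a small $\varepsilon$. The strict inequalities in \eqref{wt} survive, and so do all those with $i,j\notin I$. If $i\in I$, $c_{ij}^k\neq0$ and $\nu_k=\nu_i+\nu_j$, then $\nu_j=0$ and $k\in I$, so this equality survives too. The case $j\in I$ is symmetric. This contradicts minimality.

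{\em Nonpositive degrees.} We keep $F_t$ for $t\geq0$ and refine $F_0$. Put $F_t^+=F_{\max(t,0)}$. A {\em word} $w$ is a possibly empty product of operators $\ad e_i$ with $\nu_i>0$. Its weight $|w|$ is the sum of these $\nu_i$. For all real $s$ set
\[
F_s=\{X\in\fg:\ wX\in F^+_{s+|w|}\ \mbox{for all words}\ w\}.
\]
For $s\geq0$ this is the old $F_s$. The family is increasing and right-continuous, and $wF_s\subset F_{s+|w|}$.

We have $[F_s,F_t]\subset F^+_{s+t}$ for all $s,t$. This is clear if $s,t\geq0$, and also if $s,t\leq0$, since $F_0$ is a subalgebra. If $s<0<t$, it follows because $F_t$ is spanned by $F_0$ and the $e_i$ with $0<\nu_i\leq t$. By the Leibniz rule, $w[X,Y]$ is a sum of terms $[w'X,w''Y]$ with $|w'|+|w''|=|w|$. Hence $w[F_s,F_t]\subset F^+_{s+t+|w|}$, that is, $[F_s,F_t]\subset F_{s+t}$.

The intersection of all $F_s$ is an ideal in $\B^\perp$, so $F_s=0$ for $s\ll0$. Thus the $F_s$ form a filtration, and the positive part of $\gr\fg$ has not changed.

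Let $X\in F_s$ with $s\leq0$, and suppose that its class in degree $s$ commutes with all elements of positive degree. Then, for some $\varepsilon>0$, we have $[e_i,X]\in F_{s+\nu_i-\varepsilon}$ whenever $\nu_i>0$. Since also $X\in F_0$, the definition gives $X\in F_{s-\varepsilon}$. So the class of $X$ is zero.

{\em Conclusion.} The largest ideal of $\gr\fg$ contained in the sum of degrees $\leq1/2$ is graded. If it were nonzero, its component of top degree would commute with all elements of positive degree. We have excluded this in every degree $\leq1/2$, which proves b).

Finally, take a basis $e_i$ with weights $\nu_i$ for the final filtration. In the basis $\varepsilon^{\nu_i}e_i$ the structure constants of $\fg$ are $\varepsilon^{\nu_i+\nu_j-\nu_k}c_{ij}^k$. They tend to those of $\gr\fg$ as $\varepsilon\to0$, while $\B$ has the same coordinate description as $\B_0$. Take a metric that makes $\B_0$ admissible, and give $\fg$ the metric with the same matrix in the basis $\varepsilon^{\nu_i}e_i$. For small $\varepsilon$, Lemma~\ref{open} applies.
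\end{proof}

{\bf 3.} For $b\in V$, let $\fg_b$ be the kernel of the form $\omega(X,Y)=b([X,Y])$. Call $b$ {\em regular} if $\dim\fg_b$ is minimal. Call it {\em conical} if $b(\fg_b)=0$ or, equivalently, if there is $e\in\fg$ with
\begin{equation}\label{con}
b([e,X])=b(X)\quad\mbox{for all}\ X\in\fg .
\end{equation}
Such an $e$ is unique modulo $\fg_b$. The regular covectors form a Zariski open set, and so do the regular non-conical ones.

Let $b$ be regular, $\beta\in V$ and $Y\in\fg_b$. Extend $Y$ to a smooth curve $Y(t)\in\fg_{b+t\beta}$. Differentiation at $t=0$ gives
\begin{equation}\label{dv}
\beta([Y,X])+b([\dot Y,X])=0,\qquad X\in\fg .
\end{equation}
Taking $X\in\fg_b$ shows that $\fg_b$ is abelian, which is the theorem of Duflo and Vergne \cite{DV}. Since $\ad Y$ also preserves the symplectic form $\omega$ on $\fg/\fg_b$, it is traceless. Thus
\begin{equation}\label{inu}
\fg_b\subset\fu .
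\end{equation}

Suppose that all regular covectors are conical. Then $(b+t\beta)(Y(t))=0$, so $b(\dot Y)=-\beta(Y)$. Putting $X=e$ in \eqref{dv} gives $\beta([e,Y])=\beta(Y)$ for all $\beta$. Together with the Jacobi identity and \eqref{con}, this yields
\begin{equation}\label{eig}
\ad e|_{\fg_b}=\mathrm{Id},\qquad \omega([e,X],X')+\omega(X,[e,X'])=\omega(X,X').
\end{equation}
So the spectrum of $\ad e$ on $\fg/\fg_b$ is symmetric under $\mu\mapsto1-\mu$. In particular $\tau(e)=\dim\fg_b+\frac12\dim(\fg/\fg_b)>0$.

{\bf 4.} We now choose the forces. Put $r=c(\fg)$. The tuples $(b_1,\ldots,b_r)$ spanning a cyclic subspace form a nonempty Zariski open set. So we can meet the following two requirements.

First, $b=b_1$ is regular, and it is non-conical if regular non-conical covectors exist.

Second, suppose that $b$ is conical, and fix a solution $e_0$ of \eqref{con}. The subspace $P=\fu\cap\ker b$ is preserved by $\ad e_0$. If $r\geq2$ and $\ad e_0|_P$ is not scalar, we require that $P\cap\ker b_2$ is not preserved by $\ad e_0$.

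Apply Lemma~\ref{filt} to these forces. Suppose that $\tau(F_0)=0$. Then $\gr\fg$ is unimodular, because elements of nonzero degree act nilpotently, and the class of $X\in F_0$ in degree $0$ acts with trace $\tau(X)$. By Theorem~\ref{generic}, $\B_0$ is admissible, and hence so is $\B$.

{\bf 5.} Assume from now on that $\B$ is not admissible. We must show that $\fg$ is hyperbolic.

By Step 4 there is $e\in F_0$ with $\tau(e)\neq0$. For every $X\in F_0$, the operator $\ad X$ preserves $K_1=\ker b$, so $b\circ\ad X$ is a multiple of $b$. For $X=e$ this multiple is nonzero, by \eqref{inu}. Normalize $e$ so that \eqref{con} holds. Then $b$ is conical. By the choice of $b$, all regular covectors are conical, and \eqref{eig} holds. Moreover $F_0\subset\Real e+\fg_b$, so $F_0\cap\fu\subset\fg_b$.

Let $\fn=\gr\fu$, taken for the induced filtration. It is an ideal of codimension one in $\gr\fg$. Its homogeneous elements act nilpotently on $\gr\fg$. In nonzero degrees this is clear. In degree $0$ it holds because $[e,Y]=Y$ for $Y\in\fg_b$, which makes $\ad Y$ nilpotent.

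By Jacobson's theorem \cite[Ch.~II, \S2]{Ja}, a set of nilpotent matrices closed under commutators generates a nilpotent associative algebra. So all of $\fn$ acts nilpotently, and $\fn$ is a nilpotent Lie algebra. The class $\bar e$ of $e$ in degree $0$ acts with trace $\tau(e)\neq0$. Hence $\fn$ is the kernel of the modular character of $\gr\fg$. Also, $\bar e$ lies in $\B_0^\perp$ and preserves it. Since $\B_0$ is cyclic but not admissible, Lemma~\ref{wait} shows that
\begin{equation}\label{scal}
\ad\bar e\ \mbox{is a scalar}\ \lambda\ \mbox{on}\ \fn/[\fn,\fn].
\end{equation}

As $\fn$ is nilpotent, the eigenvalues of $\ad\bar e$ on $\fn$ are positive integer multiples of $\lambda$. They are also the eigenvalues of $\ad e$ on $\fu$. Their sum $\tau(e)$ is positive, so they are all positive. The remaining eigenvalue on $\fg$ is $0$. By \eqref{eig}, no eigenvalue exceeds $1$. Since eigenvalues add under brackets,
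\begin{equation}\label{cent}
\mbox{the generalized $1$-eigenspace of $\ad e$ is central in $\fu$.}
\end{equation}
This eigenspace contains $\fg_b$.

{\bf 6.} {\em The operator $\ad e$ is scalar on $P$.}

We have $\fg_b\subset P$ and $\ker b=\Real e\oplus P$. By \eqref{con}, $\ker b$ is the $\omega$-orthogonal complement of $e$. So the kernel of $\omega$ on $\ker b$ is $\Real e\oplus\fg_b$, and $\omega$ is nondegenerate on $P/\fg_b$.

Let $r\geq2$. Since $e-e_0\in\fg_b$, \eqref{cent} gives $\ad e|_P=\ad e_0|_P$. As $e\in F_0$, this operator preserves $P\cap K_2=P\cap\ker b_2$. By the choice of $b_2$, it is scalar.

Let $r=1$. By \eqref{eig} and \eqref{cent}, $\fg_b$ is an ideal. It lies in $\ker b=\B^\perp$, so it is zero, and $\omega$ is nondegenerate on $P\subset F_{1/2}$. If $p\in P\cap F_{<1/2}$, then $[p,P]\subset F_{<1}=\ker b$, and so $p=0$. Hence $\fn$ consists of $P$ in degree $1/2$ and of a line in degree $1$. The commutator $[\fn,\fn]$ lies in that line, and the claim follows from \eqref{scal}.

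{\bf 7.} The quotient $\fu/P$ is a line, and $\ad e$ acts on it as the identity, by \eqref{con}.

If $P=\fg_b$, all eigenvalues of $\ad e$ on $\fu$ equal $1$, and $\fu$ is abelian by \eqref{cent}. The element $e\in F_0$ lies in $\B^\perp$ and preserves it. So Lemma~\ref{wait}, applied to $\fg$ itself, shows that $\ad e|_\fu$ is scalar. Thus $\fg$ is the algebra (R).

If $P\neq\fg_b$, then $\omega|_P\neq0$, and by \eqref{eig} the scalar of Step 6 is $1/2$. Since $\ad e$ is the identity on $\fg_b\subset P$, we get $\fg_b=0$. So $\omega$ is symplectic on $P$. Write $\fu=P\oplus\Real z$ with $[e,z]=z$ and $b(z)=1$. Comparing eigenvalues gives $[P,z]=0$ and $[P,P]\subset\Real z$, whence $[p,p']=\omega(p,p')z$. Thus $\fg$ is the algebra (C). \ending

\end{document}
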